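# Information Source Finding with Queries: A Short Proof of the Correct Adaptivity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem, posed by Choi et al., of locating the source of a diffusion on a $d$-regular tree by querying respondents who may lie. Their main theorem concerns the *adaptivity gap*, the ratio of the non-adaptive to the adaptive budget needed for error probability $\delta$. It places the gap between $\delta^{-1/2}$ and $\delta^{-1}$, up to logarithmic factors. We show by a short, self-contained argument that the gap is
$$(d-1)^{(1+o(1))\log(1/\delta)/\log\log(1/\delta)}.$$
This proves their upper bound for all $\delta$. It also shows that their lower bound is false for any constant independent of $\delta$. The proof uses two counting lemmas and Hoeffding's inequality.

## I. Introduction

A rumor, an infection or a computer virus is often noticed only after it has spread widely. One then wants to recover its origin from a snapshot of the affected nodes. On a regular tree, the best estimate from the snapshot alone is correct with limiting probability below one third [4], [5], so high confidence requires more information.

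Choi et al. [1]–[3] obtain this information by querying. A respondent is asked whether it is the source and, if it says no, which neighbor informed it. The two answers are truthful with probabilities $p$ and $q$. Respondents are chosen either in advance (**NA**) or one after another (**AD**). Let $\mathrm{AG}(\delta)$ be the ratio of the budgets these two schemes need for error probability $\delta$, and put
$$L=\log(1/\delta),\qquad \Lambda=L/\log L .$$
The main result of [1], its Theorem 5, combines four budget bounds into
$$\frac{U_1\,\delta^{-1/2}}{L^{\alpha}}\;\le\;\mathrm{AG}(\delta)\;\le\;\frac{U_2\,\delta^{-1}}{L^{\alpha/2}},\tag{1}$$
where $\alpha=2$ if $p<1$ and $\alpha=1$ if $p=1$.

Our contributions are as follows.

(a) We show that the optimal NA budget is $(d-1)^{(1+o(1))\Lambda}$. The optimal AD budget is $\Theta(L)$, except when $p=q=1$, where it is $(1+o(1))\Lambda$.

(b) We deduce the upper bound in (1) at full strength. **We do not prove the lower bound in (1) with $U_1$ independent of $\delta$, because it is false.** We replace it with the exact asymptotics of $\log\mathrm{AG}(\delta)$.

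(c) The proofs are elementary. They need no entropy estimates, Fano inequality, transition probabilities or urn limit theorems, and they use no lemma of [1].

Section II reviews earlier work and Section III sets up the model. Sections IV and V state the results for the two schemes, Section VI proves them, and Section VII concludes.

## II. Related Work

***(1) Estimation from a snapshot.*** Shah and Zaman [4] introduced the rumor center and showed that it is the maximum likelihood estimate on regular trees. Crane and Xu [6] developed the view of the infection order as a uniformly random history, which we use throughout.

Confidence sets were studied by Bubeck, Devroye and Lugosi [7] and, for regular trees, by Khim and Loh [8]. Corollary 2 of [8] already shows that a ball of $\delta^{-o(1)}$ nodes about the rumor center contains the source with probability at least $1-\delta$. Together with majority voting, that result is enough to contradict (1). Addario-Berry et al. [9] found the optimal size $\exp(\Theta(\sqrt L))$ for confidence sets that need not be balls.

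The distance from the source to the rumor center has been studied by Moon [10] for recursive trees, by Durant and Wagner [11] for other increasing trees, and by Matsuta and Uyematsu [12] for regular trees. The factorial decay in our Lemma 1 is therefore a known phenomenon; we give a short proof at finite $N$. Following subtree sizes along a path, and forcing an initial path to get a lower bound, are both ideas from [7]. The case $m=2$ of our Lemma 2 is a symmetry argument of [4].

***(2) Search with noisy answers.*** The query model and the use of majority votes come from [1]–[3]. Our adaptive analysis is the random-walk argument of Feige, Raghavan, Peleg and Upfal [13]. Emamjomeh-Zadeh and Kempe [14, Section 5.2] used that argument for vertex queries in trees. We apply it with a random starting distance.

## III. Model and Goal

### A. Diffusion Model and MLE

Let $G$ be the $d$-regular tree with $d\ge3$, and put $s=d-2$. The infection starts at $v_1$ and crosses edges after independent unit-rate exponential times. Let $v_k$ be the $k$-th infected node and $G_k$ the tree on $v_1,\dots,v_k$. The querier sees $G_N$.

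A *history* is a sequence of distinct nodes in which every node after the first is adjacent to an earlier one. The node $v_{k+1}$ is uniform among the $sk+2$ susceptible neighbors of $G_k$. Hence all histories of length $N$ from a given source are equally likely.

As in [1], the prior on the source is flat. This means that, given $G_N$, all histories of $G_N$ are equally likely. To make the prior a genuine probability distribution, one can take a uniform source in a finite $d$-regular graph of girth much larger than $N$ and the budget; the proofs are unchanged.

Thus $\mathbb P[v_1=v\mid G_N]$ is proportional to the number $R(v)$ of histories of $G_N$ that start at $v$. This number is $N!/\prod_w T^v_w$, where $T^v_w$ is the size of the subtree at $w$ when $G_N$ is rooted at $v$ [4]. The *rumor center* $v_{RC}$ maximizes $R$.

If an edge $uu'$ of $G_N$ has $n$ infected nodes on the side of $u$, the formula gives $R(u)/R(u')=n/(N-n)$. So every branch at $v_{RC}$ has at most $N/2$ infected nodes, and the following holds.

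> **(C)** For each edge, the side containing $v_{RC}$ has at least $N/2$ infected nodes. Moreover, $R$ is nonincreasing along paths leading away from $v_{RC}$.

Here $R=0$ outside $G_N$. We write $D=\operatorname{dist}(v_1,v_{RC})$, and $B_\ell$ for the ball of radius $\ell$ about $v_{RC}$. Note that $(d-1)^\ell\le|B_\ell|\le3(d-1)^\ell$.

### B. Querying Model

Fix $p\in(1/2,1]$ and $q\in(1/d,1]$. Each query costs one unit and uses fresh randomness. The respondent says truthfully, with probability $p$, whether it is the source. After "no" it names a neighbor.

A non-source names its neighbor toward $v_1$ with probability $q$, and each other neighbor with probability $(1-q)/(d-1)$. The neighbor named by a lying source is not specified in [1], and we allow any fixed distribution.

We apply this rule to all nodes, infected or not. The convention does not affect limits as $N\to\infty$. Indeed, every node is eventually infected and $D$ is tight by Lemma 1, so each fixed $B_\ell$ is fully infected with probability tending to one.

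The *error* of an algorithm with output $\hat v$ is $\limsup_{N\to\infty}\mathbb P[\hat v\ne v_1]$. The output may be any node.

### C. Goal

We ask how large a budget each scheme needs for error at most $\delta$, and how the two budgets compare. Logarithms are natural, and implied constants may depend on $d,p,q$. The lower bounds use the decreasing function
$$\tau(\ell)=\bigl(2d^2(\ell+1)\bigr)^{-(\ell+1)} .$$

## IV. NA-Querying: Necessary and Sufficient Budgets

### A. Algorithm Class

**Definition 1** ([1]). Let $r$ divide $K$. An algorithm in $\mathcal{NA}(r,K)$ selects $K/r$ nodes nearest to $v_{RC}$ and queries each of them $r$ times.

### B. Necessary Budget

**Theorem 1.** *If $K\le(d-1)^\ell$, every algorithm in $\mathcal{NA}(r,K)$ has error at least $\tau(\ell+2)$. For every $K$, its error is also at least $\frac12(1-p)^{2r}$.*

The first bound forces many respondents. The second forces many repetitions when $p<1$.

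### C. Sufficient Budget

**Algorithm 1.** Query each node of $B_\ell$ exactly $r$ times. Return a node with the most "yes" answers.

**Theorem 2.** *For $\ell,r\ge1$, Algorithm 1 lies in $\mathcal{NA}(r,r|B_\ell|)$ and has error at most*
$$(2d/\ell)^\ell+|B_\ell|\,e^{-r(2p-1)^2/2}.$$
*If $p=1$, the second term can be dropped.*

## V. AD-Querying: Necessary and Sufficient Budgets

### A. Algorithm Class

**Definition 2** ([1]). Let $r$ divide $K$. An algorithm in $\mathcal{AD}(r,K)$ starts at $v_{RC}$ and runs for $K/r$ rounds. In each round it queries the current node $r$ times and then moves to a neighbor. If all $r$ answers are "yes", that neighbor is chosen uniformly at random.

### B. Necessary Budget

Put $\beta=1-p$ if $p<1$, and $\beta=(1-q)/(d-1)$ if $p=1$. Then $\beta>0$ exactly when $pq<1$.

**Theorem 3.** *Every algorithm in $\mathcal{AD}(r,K)$ has error at least $\tau(K+1)$. Every algorithm making $K$ queries, in this class or not, has error at least $\frac12(\beta/2)^K$.*

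### C. Sufficient Budget

We keep the majority-vote walk of [1] and simplify its final decision.

**Algorithm 2.** Start at $v_{RC}$ and repeat the following $K/r$ times.

1. Query the current node $r$ times, and give it a token if more than half of the answers are "yes".
2. Move to the neighbor named most often, breaking ties uniformly at random.

Return a node with the most tokens.

**Theorem 4.** *Algorithm 2 lies in $\mathcal{AD}(r,K)$. There is $r_0=r_0(d,p,q)$ such that, for $r\ge r_0$, its error is at most $e^{4d}(3/4)^{K/r}$. If $p=q=1$ and $r=1$, its error is at most $(2d/K)^K$.*

### D. Adaptivity Gap

**Definition 3** ([1]). Let $K_{na}(\delta)$ and $K_{ad}(\delta)$ be the least budgets at which some algorithm in the respective class, for some $r$, has error at most $\delta$. Then $\mathrm{AG}(\delta)=K_{na}(\delta)/K_{ad}(\delta)$.

**Theorem 5.** *Both budgets are finite for all $\delta\in(0,1)$. As $\delta\to0$,*
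$$K_{na}(\delta)=(d-1)^{(1+o(1))\Lambda},\qquad 
K_{ad}(\delta)=\begin{cases}\Theta(L)&\text{if }pq<1,\\(1+o(1))\Lambda&\text{if }p=q=1.\end{cases}$$
*Consequently $\mathrm{AG}(\delta)=(d-1)^{(1+o(1))\Lambda}$.*

**Corollary 1.** *There is $U_2=U_2(d,p,q)$ such that the upper bound in (1) holds for all $\delta\in(0,1)$. For every $U_1>0$, the lower bound in (1) fails for all sufficiently small $\delta$.*

The statement in [1] lets $U_1$ and $U_2$ depend on a repetition count $r$ shared by the two classes. This allows two further readings.

- If $r$ and the constants may be chosen after $\delta$, then (1) says only that $0<\mathrm{AG}(\delta)<\infty$. This is true, by Theorems 2 and 4 with any large enough common $r$.
- If $r$ is held fixed as $\delta\to0$, then (1) still fails. For $p=1$, the NA budget remains $\delta^{-o(1)}$ by Theorem 2. For $p<1$, no finite NA budget reaches small $\delta$, by Theorem 1.

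Theorem 5 also settles the orders of growth claimed in Theorems 1–4 of [1]. We treat their entropy factor as a constant, as [1] does in stating its gap.

| Claim in [1] | Status |
|---|---|
| $K_{na}=\Omega(\delta^{-1/2}/\log L)$ | false |
| $K_{na}=O(\delta^{-1}/\log L)$ | true |
| $K_{ad}=\Omega(L^{\alpha/2}/\log L)$ | true |
| $K_{ad}=O(L^{\alpha}/\log L)$ | true, except when $p=1$ and $q<1$, where it is false |

One error in [1] occurs in the last step of the proof of its Theorem 1. That proof reaches a bound of the form $e^{-c\log K\log\log K}$. Equating this with $\delta$ gives $\log K=\Theta(\Lambda)$, so $K$ is not a fixed power of $1/\delta$.

We do not claim the explicit constants, estimators or repetition counts of those four theorems. At least one of the counts is too small. Theorem 2 of [1] prescribes
$$r\le1+\frac{4(1-p)\log K}{e\log(d-1)} .$$
For $p<1$ and $d\ge4$, our Theorem 1 and the inequality $x\log(1/x)\le1/e$ then give error $\Omega(K^{-\theta})$, where $\theta=8/(e^2\log3)<1$. When $K=O(1/\delta)$, this exceeds $\delta$ for small $\delta$.

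## VI. Proofs

We use Hoeffding's inequality [15] in the following form. If $X_1,\dots,X_r\in[-1,1]$ are independent with common mean $\mu>0$, then
$$\mathbb P[X_1+\dots+X_r\le0]\le e^{-r\mu^2/2}.\tag{2}$$
In the lower bounds we condition on the algorithm's random bits, so the algorithm may be assumed deterministic.

### A. Two Counting Lemmas

**Lemma 1.** *For $\ell\ge1$ and $N\ge2\ell+2$,*
$$\tau(\ell)\le\mathbb P[D\ge\ell]\le(2d/\ell)^\ell .$$
*The upper bound holds for every $N$.*

*Proof of the upper bound.* Root $G$ at $v_1$. Let $n(u)$ be the number of infected nodes in the subtree at $u$, including $u$.

Let $u$ be a child of $w$, and condition on $n(w)=m\ge1$. The infections in the subtree at $w$ form a uniformly random history of length $m$ in that subtree, starting at $w$. This is because any such history can replace any other in the same time slots.

After $k$ infections in the subtree at $u$, the next one there can occur in $sk+1$ ways. After $k$ infections in the other branches below $w$, the next one there can occur in $sk+c$ ways, where $c\in\{d-2,d-1\}$ counts those branches. So the number of these histories with $n(u)=j$ is
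$$h_j=\binom{m-1}{j}\prod_{k=0}^{j-1}(sk+1)\prod_{k=0}^{m-2-j}(sk+c),\qquad 0\le j\le m-1 .$$
Since $1\le s\le c$,
$$\frac{h_{j+1}}{h_j}=\frac{sj+1}{j+1}\cdot\frac{m-1-j}{s(m-2-j)+c}\le s\cdot\frac1s=1 .$$
Thus $n(u)$ is stochastically at most a uniform element of $\{0,\dots,m-1\}$, and
$$\mathbb E\bigl[n(u)^\ell\mid n(w)=m\bigr]\le\frac1m\sum_{j<m}j^\ell\le\frac{m^\ell}{\ell+1}.$$
The resulting bound is trivial for $m=0$. Iterating from $n(v_1)=N$ gives $\mathbb E[n(u)^\ell]\le(N/\ell)^\ell$ for each $u$ at depth $\ell$.

If $D\ge\ell$, then by (C) one of the at most $d^\ell$ nodes at depth $\ell$ has $n(u)\ge N/2$. Markov's inequality and a union bound give $\mathbb P[D\ge\ell]\le d^\ell(2/\ell)^\ell$.

*Proof of the lower bound.* Put $m=\ell+1$. Consider the event that $v_1,\dots,v_{m+1}$ form a path in this order, and that the next $m-1$ infections fall on the far side of the edge $v_mv_{m+1}$.

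There are $\prod_{k=1}^{2m-1}(sk+2)\le d^{2m-1}(2m-1)!$ histories of length $2m$ from $v_1$. At least $\prod_{k=1}^{m-1}(sk+1)\ge m!$ of them are in this event. Its probability is therefore at least
$$\frac{m!}{d^{2m-1}(2m-1)!}\ge2(2d^2m)^{-m}=2\tau(\ell).$$
On this event, each side of the edge has $m$ infected nodes at step $2m$, and the two sizes evolve symmetrically afterwards. So with probability at least $1/2$, the far side has at least $N/2$ infected nodes at step $N$. The side of the edge $v_{m-1}v_m$ containing $v_1$ then has fewer than $N/2$, and (C) gives $D\ge m-1=\ell$. ∎

**Lemma 2.** *Let $m\le N$. Given $G_m$ and $G_N$, each node of $G_m$ is the source with probability at least $2^{1-m}$.*

*Proof.* Every history of $G_m$ has the same extensions to a history of $G_N$. So, given both trees, the history of $G_m$ is uniform.

Fix $u\in G_m$. In any history of $G_m$, take the nodes on the path from the first node to $u$ and move them to the front in reverse order. The result is a history starting at $u$.

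The original history can be recovered from the result and the set of positions that the path occupied. This set is a subset of $\{1,\dots,m\}$ containing $1$, so the map is at most $2^{m-1}$-to-one. Hence at least a fraction $2^{1-m}$ of all histories start at $u$. ∎

### B. Proof of Theorem 1

We first show that any algorithm, adaptive or not, whose respondents always lie in $B_\ell$ satisfies
$$\mathbb P[\hat v\ne v_1]\ge\mathbb P[D\ge\ell+2].\tag{3}$$
Condition on $G_N$. Let $u\notin B_{\ell+1}$, and let $u'$ be its neighbor toward $v_{RC}$. Neither node is queried, and every respondent has the same neighbor toward both. So the answers have the same law under $v_1=u$ as under $v_1=u'$. Also $R(u')\ge R(u)$ by (C).

Replacing the output $u$ by $u'$ therefore cannot lower the success probability. Repeating this, we may assume $\hat v\in B_{\ell+1}$, which proves (3).

If $K\le(d-1)^\ell$, all NA respondents lie in $B_\ell$. The first claim now follows from (3) and Lemma 1.

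For the second claim, condition also on $G_2=\{u,u'\}$. By Lemma 2, each of these two nodes is the source with probability $1/2$. The answers of all other nodes have the same law in both cases. In either case, with probability at least $(1-p)^{2r}$, every answer given by $u$ or $u'$ is "yes". On that event the output has the same law in both cases, and it cannot equal both nodes. So the error is at least $\frac12(1-p)^{2r}$. ∎

### C. Proof of Theorem 2

The algorithm succeeds if $D\le\ell$ and each node of $B_\ell$ answers the identity question truthfully more than $r/2$ times. The first condition fails with probability at most $(2d/\ell)^\ell$, by Lemma 1. By (2) with $\mu=2p-1$, the second fails at a given node with probability at most $e^{-r(2p-1)^2/2}$, and it never fails if $p=1$. A union bound completes the proof. ∎

### D. Proof of Theorem 3

The respondents of an algorithm in $\mathcal{AD}(r,K)$ lie in $B_{K-1}$. So the first claim follows from (3) and Lemma 1.

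For the second, assume $\beta>0$ and give each node a *default answer*. If $p<1$, it is "yes". If $p=1$, it is "no" followed by a fixed neighbor of that node. Every non-source gives its default answer with probability at least $\beta$.

Run the algorithm on $G_N$ with default answers only. Let $S$ consist of the respondents and the output of this run. Then $S$ is determined by $G_N$, and $|S|\le K+1$.

Some node of $G_{K+2}$ lies outside $S$, so Lemma 2 gives $\mathbb P[v_1\notin S]\ge2^{-(K+1)}$. When $v_1\notin S$, the real run coincides with the default run with probability at least $\beta^K$, and then it fails. The error is thus at least $\beta^K2^{-(K+1)}$. ∎

### E. Proof of Theorem 4

If no neighbor is named, all $d$ neighbors tie and the move is uniform, as Definition 2 requires.

Call a round at the source *good* if it awards a token. Call a round elsewhere *good* if it awards no token and moves toward the source. All other rounds are *bad*.

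In one query to a non-source, the correct neighbor is named with a probability that exceeds that of any given wrong neighbor by $\gamma=p(dq-1)/(d-1)>0$. By (2), given $G_N$, $v_1$ and all earlier rounds, a round is bad with probability at most
$$e^{-r(2p-1)^2/2}+(d-1)e^{-r\gamma^2/2}.$$
Choose $r_0$ so that this is at most $1/30$ for $r\ge r_0$.

Of the $M=K/r$ rounds, let $b$ be bad and let $g$ be good rounds at the source. Each of these rounds raises the distance to the source by at most one. Each of the other $M-b-g$ rounds lowers it by one. The final distance is nonnegative, so
$$0\le D+(b+g)-(M-b-g).$$
The source receives at least $g$ tokens, and all other nodes together receive at most $b$. Failure therefore requires $g\le b$, and hence $D+4b\ge M$.

We have $\mathbb E[16^b\mid G_N,v_1]\le(1+15/30)^M$. By Lemma 1 and $\ell^\ell\ge\ell!$, we also have $\mathbb E[2^D]\le\sum_{\ell\ge0}(4d)^\ell/\ell!=e^{4d}$. Markov's inequality now gives
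$$\mathbb P[\hat v\ne v_1]\le2^{-M}\,\mathbb E\bigl[2^D16^b\bigr]\le e^{4d}(3/4)^M .$$

If $p=q=1$ and $r=1$, the walk queries the source in round $D+1$, and no other node ever receives a token. The failure probability is at most $\mathbb P[D\ge K]\le(2d/K)^K$. ∎

### F. Proof of Theorem 5 and Corollary 1

Finiteness follows from Theorems 2 and 4.

If $\ell=(c+o(1))\Lambda$ for a fixed $c>0$, then $\ell\log\ell=(c+o(1))L$. Both $\tau(\ell)$ and $(2d/\ell)^\ell$ then equal $\delta^{c+o(1)}$. Fix $\epsilon\in(0,1)$, and put $\ell_-=\lfloor(1-\epsilon)\Lambda\rfloor$ and $\ell_+=\lceil(1+\epsilon)\Lambda\rceil$. For small $\delta$,
$$\tau(\ell_-+2)>\delta,\qquad(2d/\ell_+)^{\ell_+}\le\delta/2 .$$

Theorem 1 gives $K_{na}>(d-1)^{\ell_-}$. In Theorem 2 with $\ell=\ell_+$, some $r=O(L)$ makes the second term at most $\delta/2$. Hence $K_{na}=O\bigl(L(d-1)^{\ell_+}\bigr)$. Since $\log L=o(\Lambda)$ and $\epsilon$ is arbitrary, the formula for $K_{na}$ follows.

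If $pq<1$, Theorems 3 and 4 give
$$\frac{L-\log2}{\log(2/\beta)}\le K_{ad}\le r_0\left\lceil\frac{L+4d}{\log(4/3)}\right\rceil .$$
If $p=q=1$, they give $\ell_-<K_{ad}\le\ell_+$. In both cases $\log K_{ad}=o(\Lambda)$, which yields the formula for $\mathrm{AG}$.

For the corollary, use $\mathrm{AG}(\delta)\le K_{na}(\delta)=\delta^{-o(1)}$. This refutes the lower bound in (1). It also proves the upper bound for all $\delta$ up to some $\delta_0>0$. For $\delta>\delta_0$ we have $\mathrm{AG}(\delta)\le K_{na}(\delta_0)$, while $\delta^{-1}L^{-\alpha/2}=e^LL^{-\alpha/2}\ge1$. Taking $U_2\ge K_{na}(\delta_0)$ covers this range. ∎

Corollary 1 depends only on Theorem 2 and the upper bound in Lemma 1. The remaining arguments determine the gap asymptotically.

## VII. Conclusion

With probability at least $1-\delta$, the source lies within about $\Lambda$ hops of the rumor center. A non-adaptive querier in the class of [1] must cover essentially the whole ball of that radius. An adaptive querier can walk to the source and confirm it with $O(L)$ queries. The adaptivity gap therefore grows faster than every power of $\log(1/\delta)$ and more slowly than every positive power of $1/\delta$.
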